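# A Short Proof of the Optimal Prophet Inequality with Less than One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-sample prophet inequality, the distributions of the boxes are unknown, and each of them independently supplies one sample with probability $p$. Gravin, Li, and Tang (WINE 2022) proved that their Max-Sample algorithm is $\frac{p}{1+p}$-competitive and that no algorithm does better. We give short, self-contained proofs of both statements for all $p\in[0,1]$. The guarantee reduces to a calculation on a single box. The impossibility follows by coupling $n$ instances and counting those on which an algorithm can succeed simultaneously.

## 1 Introduction

In the single-choice prophet inequality, an algorithm inspects independent nonnegative values $X_1,\dots,X_n$ in order. It may keep one of them, and it cannot return to a value it has passed. Its benchmark is the prophet, who earns $\mathbb E[\max_i X_i]$. With known distributions the optimal competitive ratio is $\frac12$ [6], and one threshold achieves it [8].

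Azar, Kleinberg, and Weinberg [1] asked what can be done when the distributions are known only through samples. Rubinstein, Wang, and Weinberg [7] showed that one sample per box still gives $\frac12$, with the largest sample as the threshold. Gravin, Li, and Tang [5] then let each sample be available only with probability $p$, and found the optimal ratio to be $\frac p{1+p}$.

### 1.1 Our Contributions

**Model and Result.** We reprove the main theorem of [5] in full, for the same algorithm and for arbitrary distributions. As in [5], the guarantee holds in the stronger card model. The theorem and the algorithm are theirs, and so are the hard instances, up to the spacing of the values. Our contribution is the two proofs.

**Techniques.** The analysis in [5] sorts all values and samples and builds sequences of disjoint winning events. The events depend on which of the largest numbers belong to the same box. This requires two cases for stopping at the maximum, and four more for stopping at one of the top $k$ numbers.

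We replace these constructions by a subtraction. The algorithm earns more than $x$ whenever it is willing to accept some box but is not willing to accept any box of value at most $x$. One lemma computes the probability that an acceptable box exists and bounds the probability that a low acceptable box exists. In its proof, all boxes but one contribute a common factor, which never has to be evaluated.

For the impossibility, [5] puts a prior on the instances, finds the optimal algorithm by Bayes' rule and backward induction, and evaluates it with a Markov chain. We do not need the optimal algorithm. Between consecutive positive samples, any algorithm succeeds on at most one of the coupled instances, and a geometric series finishes the proof.

### 1.2 Further Related Works

For $p=1$, Ezra [4, Section 5] and Zhang [9, Appendix A] give short proofs that compare the tail probabilities of the algorithm and the prophet. We also compare tails, as does the top-$k$ reduction of [5]. The proofs in [4, 9] use the fact that the largest sample is distributed as the largest value, which fails for $p<1$. We know of no earlier proof for general $p$ other than [5].

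Our impossibility proof counts instances on which one algorithm cannot succeed simultaneously. This idea appears in the conflict graph of Correa et al. [3] for the secretary problem with independent sampling.

## 2 Preliminaries

**$p$-Sample Prophet Inequality.** Box $i\in[n]$ has a value $X_i$ and a sample $S_i$, both drawn from an unknown distribution $\mathcal D_i$ on $[0,\infty)$. It also has a bit $r_i$ that equals $1$ with probability $p$. All these variables are independent. The algorithm first sees $\hat X_i=r_iS_i$ for all $i$, and then sees the values online. We write $\mathsf{ALG}$ for the accepted value, which is $0$ if nothing is accepted.

Ties between positive numbers are broken at random, as usual: every draw gets an independent uniform tag, and equal positive draws are ordered by their tags. Positive draws are therefore treated as distinct. Zeros remain equal to each other, and comparisons with a fixed level $x$ ignore the tags.

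**Definition 2.1** (Max-Sample algorithm [5]). *Let $T=\max_i\hat X_i$, and let $i^*$ be the box attaining it, with $i^*=0$ if $T=0$. Toss an independent coin that says "skip" with probability $\frac{1-p}{1+p}$. Call box $j$* eligible *if $X_j>T$, except that box $i^*$ is not eligible when the coin says "skip". Accept the first eligible box.*

This is the rule of [5], with its coin tossed in advance.

**Theorem 2.1** (Gravin, Li, and Tang [5]). *For every $p\in[0,1]$, Max-Sample satisfies $\mathbb E[\mathsf{ALG}]\ge\frac p{1+p}\,\mathbb E[\max_iX_i]$ on every instance. No algorithm guarantees a larger ratio.*

**Card Model.** Following [7, 2, 5], condition on the unordered pairs $\{X_i,S_i\}$, including their tags. Box $i$ becomes a card with two fixed *faces*. Independently for each card, a fair coin decides which face is the value and which is the sample. Sections 3 and 4 treat an arbitrary fixed set of cards. Averaging over the cards then gives the guarantee in Theorem 2.1.

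**Roadmap.** Section 3 bounds the probability that a low box is eligible. Section 4 deduces the guarantee, and Section 5 shows that it is optimal.

## 3 Stopping at a Low Value

For $x\in[0,\infty]$, let $A_x$ be the event that some eligible box has value at most $x$. In particular, $A_\infty$ is the event that Max-Sample accepts a box.

Erase the hidden samples and the values above $x$, and let $Z_x$ be the largest number that remains:
$$Z_x=\max_i Z_{x,i},\qquad Z_{x,i}=\max\big\{\hat X_i,\ X_i\cdot\mathbf 1[X_i\le x]\big\}.$$
Note that $Z_x\le Z_\infty$, and that $Z_x>x$ if and only if $T>x$.

**Lemma 3.1.** *For every $x\in[0,\infty]$,*
$$\Pr[A_x]\le\frac1{1+p}\,\Pr[0<Z_x\le x],$$
*with equality when $x=\infty$.*

*Proof.* The event $A_x$ implies $0<Z_x\le x$, since an eligible value exceeds $T$. Outside $A_x$, the conditions $0<Z_x\le x$ and $0<T\le x$ are equivalent, since $T=0$ makes every box of positive value eligible. Hence
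$$\Pr[A_x]=\Pr[0<Z_x\le x]-\Pr[0<T\le x,\ \neg A_x].$$
Summing over faces, it suffices to prove that each face $t$ with $0<t\le x$ satisfies
$$\Pr[T=t,\ \neg A_x]\ \ge\ \frac p{1+p}\,\Pr[Z_x=t],\tag{1}$$
with equality when $x=\infty$.

Let $t$ lie on card $i$. The two events in (1) put the same condition on the other cards, namely $Z_{x,j}<t$ for all $j\ne i$. By independence, its probability is a common factor of both sides. It remains to compare the conditions on card $i$ and the coin. Let $u$ be the other face of card $i$.

- The left event requires that $t$ is a revealed sample and, if $t<u\le x$, that the coin says "skip".
- The right event requires $Z_{x,i}=t$. One possibility is that $t$ is the value, and the sample $u$ is smaller or hidden. The other is that $t$ is a revealed sample, and the value $u$ is smaller or erased.

These conditions have the following probabilities.

| other face | left event | right event |
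|---|---|---|
| $u<t$ | $\frac p2$ | $\frac12+\frac p2$ |
| $t<u\le x$ | $\frac p2\cdot\frac{1-p}{1+p}$ | $\frac{1-p}2+0$ |
| $u>x$ | $\frac p2$ | $\frac{1-p}2+\frac p2$ |

In the first two rows, the left entry is exactly $\frac p{1+p}$ times the right entry. In the last row the factor is $p\ge\frac p{1+p}$, and this row cannot occur when $x=\infty$. □

The table also explains the coin: the skipping probability $\frac{1-p}{1+p}$ gives the second row the same ratio as the first.

## 4 Maximizing Expectation

**Theorem 4.1.** *For every set of cards and every $x\in[0,\infty)$, Max-Sample satisfies*
$$\Pr[\mathsf{ALG}>x]\ \ge\ \frac1{1+p}\,\Pr[T>x]\ \ge\ \frac p{1+p}\,\Pr\big[\max_iX_i>x\big].\tag{2}$$
*Consequently, $\mathbb E[\mathsf{ALG}]\ge\frac p{1+p}\,\mathbb E[\max_iX_i]$.*

*Proof.* On $A_\infty\setminus A_x$, an eligible box exists and every eligible box has value above $x$, so $\mathsf{ALG}>x$. By Lemma 3.1 and $Z_\infty\ge Z_x$,
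$$\Pr[\mathsf{ALG}>x]\ \ge\ \Pr[A_\infty]-\Pr[A_x]\ \ge\ \frac{\Pr[Z_\infty>0]-\Pr[0<Z_x\le x]}{1+p}\ \ge\ \frac{\Pr[Z_x>x]}{1+p}=\frac{\Pr[T>x]}{1+p}.$$
The largest of $S_1,\dots,S_n$ is revealed with probability $p$, independently of its size. Therefore
$$\Pr[T>x]\ \ge\ p\,\Pr[\max_iS_i>x]=p\,\Pr[\max_iX_i>x].$$
This proves (2). Integrating over $x$ gives the bound on the expectation. □

The proof never uses the arrival order. Taking $x$ between the two largest faces recovers the bound for stopping at the maximum [5, Theorem 3.1]. When the faces above $x$ lie on distinct cards, the first inequality in (2) coincides with inequality (15) of [5].

## 5 Matching Lower Bound

We use the instances of [5, Example 5.1], with more widely spaced values and without a prior.

**Example 5.1.** *Let $m\ge2$ be an integer, and put $\varepsilon=1/m$ and $n=m^2$. For $\ell\in[n]$, the instance $I_\ell$ has $n$ boxes. Box $j\le\ell$ has value $n^j$ with probability $\varepsilon$, and value $0$ otherwise. Every box $j>\ell$ always has value $0$.*

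Fix any algorithm. It may be randomized, it may know $p$ and the family of instances, and it may see the bits $r_j$.

We couple its runs on the $n$ instances. Draw the values, samples and bits for $I_n$, and draw the algorithm's random seed. *Run $\ell$* uses these data, with the values and samples of all boxes $j>\ell$ replaced by $0$. It is distributed as a run on $I_\ell$. Say that run $\ell$ *wins* if $X_\ell>0$ and the run accepts box $\ell$.

Partition $[n]$ into intervals, called *blocks*, by starting a block at $1$ and at every $j$ with $\hat X_j>0$.

**Claim 5.1.** *Each block contains at most one index $\ell$ such that run $\ell$ wins.*

*Proof.* Let $\ell<\ell'$ lie in one block. Then $\hat X_j=0$ for $\ell<j\le\ell'$. The two runs thus have the same seed, the same bits, the same observed samples, and the same first $\ell$ values. If run $\ell$ accepts box $\ell$, then so does run $\ell'$, which therefore does not win. □

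**Theorem 5.1.** *For every $p\in[0,1]$ and every algorithm, some instance $I_\ell$ of Example 5.1 has*
$$\mathbb E[\mathsf{ALG}]\le\Big(\frac p{1+p-p\varepsilon}+2\varepsilon\Big)\,\mathbb E\big[\max_iX_i\big].$$

*Proof.* By Claim 5.1, the number of winning runs is at most the number of blocks that contain a positive value. A block starts at $j\ge2$ and has its first positive value at $j+k$ exactly when
$$\hat X_j>0,\qquad \hat X_{j+1}=\dots=\hat X_{j+k}=0,\qquad X_j=\dots=X_{j+k-1}=0,\qquad X_{j+k}>0.$$
These four events are independent. Counting the first block separately, we get
$$\sum_{\ell=1}^n\Pr[\text{run $\ell$ wins}]\ \le\ 1+n\sum_{k\ge0}p\varepsilon\,(1-p\varepsilon)^k(1-\varepsilon)^k\,\varepsilon\ =\ 1+\frac{np\varepsilon}{1+p-p\varepsilon}.$$
Since $1/n=\varepsilon^2$, some run $\ell$ wins with probability at most $\varepsilon^2+\frac{p\varepsilon}{1+p-p\varepsilon}$.

This run earns $n^\ell$ if it wins, and at most $n^{\ell-1}=\varepsilon^2n^\ell$ otherwise. So on $I_\ell$,
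$$\mathbb E[\mathsf{ALG}]\le\Big(\frac p{1+p-p\varepsilon}+2\varepsilon\Big)\,\varepsilon n^\ell,$$
while the prophet earns at least $\mathbb E[X_\ell]=\varepsilon n^\ell$. □

Letting $m\to\infty$ rules out every ratio above $\frac p{1+p}$. Together with Theorem 4.1, this proves Theorem 2.1.
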